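\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\eps{\epsilon}
\def\B{\mathbb{B}}
\def\Sp{\mathbb{S}}
\def\reals{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\vol{\operatorname{vol}}
\def\E{\operatorname{\bf E}}
\def\Proj{\operatorname{\bf P}}

\begin{document}

\title{How much randomness does bandit convex optimization need?\\
Gradient descent without a sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-point gradient method of Flaxman, Kalai and McMahan \cite{FKM}
draws a fresh random unit vector in each of its $n$ rounds. Some
randomness is unavoidable in this problem. We ask how much.

For Lipschitz convex costs on the unit ball of $\reals^d$, we show that
the best expected regret obtainable with $b$ random bits in total, against
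an oblivious adversary, is $\Theta(2^{-b/d}n)$. This holds whenever
$n\geq d^{11}$ and $2^{-b/d}\geq 6\sqrt{\ln n/d}$. In this range, regret
$\eps n$ takes $d\log_2(1/\eps)\pm O(d)$ bits. The same trade-off holds
against an adaptive adversary for algorithms that randomize among $2^b$
points in each round.

We also consider arbitrarily long horizons. An algorithm that randomizes
among $2^{d/2}/4d$ points per round can be forced to have linear regret,
even if it is shown the exact cost of all of those points. With $2^d$
points, sublinear regret is possible. For linear or smooth costs, $O(d)$
points are known to be enough.

The lower bounds use optimal transport to put values on an arbitrary finite
set so that almost every direction could be a direction of descent. The
main upper bounds use a one-point gradient estimate on a grid, whose bias
does not depend on the dimension.
\end{abstract}

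\section{Introduction}

In bandit convex optimization, a decision-maker picks points
$x_1,x_2,\ldots$ from a convex set in $\reals^d$, an adversary picks convex
costs $c_1,c_2,\ldots$, and only the numbers $c_t(x_t)$ are observed. If
the adversary can predict $x_t$, it can arrange that every one of these
numbers is zero. So the decision-maker has to choose at random from some
list of experiments. The length of the list used by known algorithms
depends on the kind of cost.
\begin{enumerate}
\item Linear: It is enough to explore $d$ fixed points, a barycentric
spanner \cite{AK}.

\item Smooth: It is enough to perturb the current point along the
coordinate axes. If $d+1$ evaluations are allowed per round, no randomness
is needed at all \cite{ADX}.

\item Lipschitz: The bandit gradient descent algorithm (BGD) of Flaxman,
Kalai and McMahan \cite{FKM} perturbs the current point by a vector drawn
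from an entire sphere.
\end{enumerate}

The sphere enters the third case through Stokes' theorem, and one might
suspect that it is there only for the convenience of the proof. Imagine a
retailer who sets $d$ prices each week, and who must file in advance a list
of the price vectors that may be tried that week. Is there a list of length
polynomial in $d$ that does for convex costs what a spanner does for linear
ones? Or suppose that the retailer's experiments all come from a
pseudorandom generator. How long must the seed be, if the guarantee is to
hold for every sequence of costs?

We call the length of the list the {\em width} of the algorithm, and the
total number of random bits its {\em seed length}. We find that the width
must be exponential in $d$, that the seed length must be linear in $d$, and
that one formula governs how each of them trades off against regret.

\subsection{Values that hide the gradient}

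Suppose the adversary knows that the next point will come from a set $X$ of
size $N$. It would like to announce values $w(x)$, $x\in X$, that leave the
direction of descent undetermined. Convexity is the obstacle: if $X$
contains clusters and collinear points, then the values at some points
constrain the slopes at others.

Given $w$, each $x\in X$ has a {\em cell}, consisting of the vectors in the
unit ball that could be a subgradient at $x$. The cells are convex and they
tile the ball. By a basic fact about optimal transport, $w$ can be chosen
so that all the cells have the same volume, however $X$ is arranged. Now a
convex set holding a $1/N$ fraction of the ball reaches out to distance
about $N^{-1/d}$ or more in nearly every direction. Hence, for a typical
unit vector $\theta$, a given cell contains a subgradient that descends
toward $\theta$ at rate about $N^{-1/d}$. The same values are therefore
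consistent with nearly every location of the minimum, and the rate
$N^{-1/d}$ is close to 1 until $N$ is exponential in $d$.

\subsection{Guarantees and analysis outline}

Let $N=2^b$. Theorem \ref{thm:lower} shows that an algorithm of seed length
$b$, or of width $N$, can be made to suffer
$$
\mbox{expected regret}\ \geq\
(n-1)\left((2N)^{-1/d}-3\sqrt{\ln n/d}\right).
$$
The feedback is exact and the costs share a minimizer. Theorem
\ref{thm:forever} gives a second bound, which is linear in $n$ for all $n$
as long as $N\leq 2^{d/2}/4d$.

For the upper bounds we replace the sphere by a grid with $q$ points on a
side. With suitable weights, the one-point estimate has bias at most
$\pi/q$ on every $1$-Lipschitz convex function. This gives an algorithm of
width $N$ with
$$
\mbox{expected regret}\ \leq\ 13\,nN^{-1/d}+8\sqrt d\,n^{3/4}
$$
(Theorem \ref{thm:width}). The second term is the rate of BGD.

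To obtain a short seed, we draw one grid point and reuse it, with
pseudorandom modifications, throughout the game. The danger is that the
iterates come to depend on this point, and we prevent that by rounding them
at random. The result is an efficient algorithm that matches the lower
bound up to a constant factor once $n\geq d^{11}$ (Corollary
\ref{cor:main}). At shorter horizons we lose a factor of two in the seed
length. This still shows that the regret bound of BGD costs
$\Theta(d\log(n/d^2))$ bits, for all polynomial $n$ above a constant times
$d^2$ (Corollary \ref{cor:bgd}).

Finally, Theorem \ref{thm:cube} shows that width $2^d$ is enough for
sublinear regret as $n\to\infty$. So the dependence on the horizon in the
first lower bound cannot be removed for width, and the exponent $d/2$ in
the second is correct up to a factor of two.

\subsection{Related work}

After the $n^{3/4}$ bounds of \cite{FKM} and Kleinberg \cite{K}, a long
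line of work reduced the regret to $\mathrm{poly}(d)\sqrt n$, up to
logarithms \cite{BEL}. The best bound we know is
$\tilde O(d^{3/2}\sqrt n)$ \cite{BJLR,HZ}. Rajaraman and Han \cite{RH}
prove a lower bound of order $d^{4/3}\sqrt n$, and the rate of BGD is now
known to be optimal over a range of polynomial horizons \cite{RH,HZ}. These
works treat randomness as free. The algorithm of Hazan and Li \cite{HL}
samples from finite grids, whose size is at least exponential in $d$. We
know of no earlier result showing that a width superpolynomial in $d$ is
necessary.

Offline, a convex function can be minimized deterministically with
$\tilde O(d^2)$ evaluations \cite{P}, and at high accuracy this is nearly
optimal with or without randomness \cite{Ke,ZZQL}. An exponential price for
determinism is known for nonconvex functions \cite{Ko}. In our problem the
functions are convex, but each one disappears before a second, adaptively
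chosen evaluation can be made.

Several of our tools are borrowed. Lemma \ref{lem:cells} is a case of the
theorem on power diagrams with prescribed masses \cite{AHA}, which goes
back to Minkowski and Aleksandrov. The estimate in Section \ref{sec:grid}
reduces to Spall's \cite{S} when $q=2$, and its weights are a discrete form
of the classical density of least Fisher information on an interval.
Reusing a seed by random rounding is due to Saks and Zhou \cite{SZ}; see
also Hoza and Klivans \cite{HK}. Lemma \ref{lem:sampler} is a variant of
the sampler of Goldreich and Wigderson \cite{GW}. Theorem \ref{thm:short}
uses Newman's argument \cite{N}, which was applied to finite-armed bandits
by Bubeck, Li, Peres and Sellke \cite{BLPS}. (Applying it to a finite-armed
algorithm on an $\eps$-net also gives a seed of about $d\log_2(1/\eps)$
bits, but needs exponentially many rounds.) The recursion in Lemma
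\ref{lem:cube} was suggested by the partition theorem of Yao and Yao
\cite{YY}. The same gap between $2^{d/2}$ and $2^d$ occurs for those
partitions, where the lower bound also comes from spherical caps \cite{RS}.

\subsection{Notation}

We write $\B$ and $\Sp$ for the Euclidean unit ball and sphere in
$\reals^d$, and $\Proj_S$ for projection onto a closed convex set $S$.
Throughout, $d\geq4$ and $n\geq2$ are known to the algorithm, the feasible
set is $\B$, and a {\em cost} is a convex $1$-Lipschitz function
$c\colon\B\to[-1,1]$. Constants in $O(\cdot)$ are absolute unless we say
otherwise. The expected regret is
$$
\E\bigg[\sum_{t=1}^n c_t(x_t)-\min_{x\in\B}\sum_{t=1}^n c_t(x)\bigg],
$$
which never exceeds $2n$.

An algorithm has {\em seed length} $b$ if it draws $b$ fair bits at the
start and is otherwise deterministic. It always plays against an oblivious
adversary, who fixes $c_1,\ldots,c_n$ knowing the algorithm but not the
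seed. An algorithm has {\em width} $N$ if, for each history of points and
observed costs, it specifies a distribution for the next point with at most
$N$ atoms. It always plays against an adaptive adversary, who chooses $c_t$
knowing that history. The lower bounds place no limit on time, memory or
precision.

We use Zinkevich's inequality \cite{Z} in the following form. If
$0\in S\subseteq\B$, $y_1=0$ and $y_{t+1}=\Proj_S(y_t-\nu v_t)$ for
arbitrary vectors $v_t$, then for all $x\in S$,
\begin{equation}\label{eq:zink}
\sum_t v_t\cdot(y_t-x)\leq\frac1{2\nu}+\frac\nu2\sum_t|v_t|^2.
\end{equation}

\section{Hiding the gradient from a finite set}\label{sec:lower}

The main step is to choose values for which every cell is large. We add the
origin to the set so that all values can be compared with one fixed point.

\begin{lemma}\label{lem:cells}
Let $X\subseteq\B$ have at most $N$ points, let $X_0=X\cup\{0\}$, and let
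$\mu$ be the uniform distribution on $\B$ or on $\Sp$. There is a function
$w\colon X_0\to[0,\infty)$ with $w(0)=0$ such that for each $x\in X_0$ the
cell
$$
P_x=\{g\in\B : w(x)+g\cdot(x'-x)\leq w(x')\mbox{ for all }x'\in X_0\}
$$
has $\mu(P_x)\geq1/2N$.
\end{lemma}

\begin{proof}
The case $X_0=\{0\}$ is trivial. Otherwise let $p_0=1/2$, and divide the
remaining half equally into masses $p_x$ for the nonzero points. Consider
$$
\Phi(w)=\int\max_{x\in X_0}\bigl(g\cdot x-w(x)\bigr)\,d\mu(g)
+\sum_{x\in X_0}p_xw(x).
$$
Adding a constant to $w$ does not change $\Phi$, and when $\min w=0$ we
have $\Phi(w)\geq-1+\sum p_xw(x)$. So $\Phi$ has a minimizer, which we
normalize by $w(0)=0$.

The maximum inside the integral is attained at $x$ exactly when $g\in P_x$.
Ties occur only on finitely many hyperplanes, which have measure zero.
Hence $\Phi$ is differentiable, with
$\partial\Phi/\partial w(x)=p_x-\mu(P_x)$. At the minimizer,
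$\mu(P_x)=p_x\geq1/2N$.

A closed convex set that misses the origin has measure less than $1/2$.
Therefore $0\in P_0$, which says that $w\geq0$.
\end{proof}

Fix one such $w$ for each $X$ and $\mu$. For $\theta\in\Sp$, define
$$m_x(\theta)=\min_{g\in P_x}g\cdot\theta.$$
We next extend $w$ to the whole ball so as to make $\theta$ cheap.

\begin{observation}\label{obs:extend}
Let $\theta\in\Sp$ and $0<\gamma\leq1$.
\begin{enumerate}
\item[(a)] Some cost $c$ equals $w$ on $X_0$ and has
$c(\theta)\leq\max_{x\in X_0}m_x(\theta)$.
\item[(b)] Some cost $c$ has $\min c=c(\theta)=-\gamma$, and equals $w$ at
each $x\in X_0$ with $m_x(\theta)\leq-\gamma$.
\end{enumerate}
\end{observation}

\begin{proof}
Let $g_x\in P_x$ attain $m_x(\theta)$, and let
$\ell_x(y)=w(x)+g_x\cdot(y-x)$. Then $\ell_x\leq w$ on $X_0$, with equality
at $x$. In particular $\ell_x(0)\leq0$, so $\ell_x(y)\leq g_x\cdot y$. Thus
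$\ell_x\leq1$ on $\B$ and $\ell_x(\theta)\leq m_x(\theta)$.

For (a), take the maximum of all the $\ell_x$. It is at least
$\ell_0\geq-1$. For (b), take the maximum of the constant $-\gamma$ and
those $\ell_x$ with $m_x(\theta)\leq-\gamma$, and recall that $w\geq0$.
\end{proof}

Both lower bounds compare the real game with a {\em reference run}. In
round $t$ of this run we form a set $X_t$ of possible points, apply Lemma
\ref{lem:cells} to it, and report the value $w(x_t)$ to the algorithm. For
an algorithm of width $N$, the set $X_t$ is the support of its current
distribution. For an algorithm of seed length $b$, it is the set of points
chosen in round $t$ of the reference runs of all $N=2^b$ seeds. This is
well defined by induction on $t$. It does not depend on the actual seed, so
an oblivious adversary can compute it. In both cases the reference run
makes no use of $\theta$.

We need three classical facts about a uniformly random $\theta\in\Sp$; see
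\cite{Sch} for the first and \cite{L} for the others.
\begin{itemize}
\item Urysohn's inequality: for a convex body $P$,
$\E[\max_{g\in P}g\cdot\theta]\geq(\vol P/\vol\B)^{1/d}$.
\item Concentration: if $F$ is $1$-Lipschitz, then
$\Pr[F(\theta)>\E F+\tau]\leq e^{-(d-2)\tau^2/2}\leq e^{-d\tau^2/4}$.
\item Isoperimetry: let $\kappa(\alpha)$ be the measure of a cap of angular
radius $\alpha$. If a closed set has measure at least $\kappa(\alpha)$,
then the points within angle $\phi\leq\pi-\alpha$ of it have measure at
least $\kappa(\alpha+\phi)$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Every algorithm of width $N$, or of seed length $b=\log_2N$, can be forced
to have expected regret at least $(n-1)\gamma$, where
$$\gamma=(2N)^{-1/d}-3\sqrt{\ln n/d}.$$
\end{theorem}

\begin{proof}
Assume $\gamma>0$, and let $\mu$ be uniform on $\B$. For any cell,
Urysohn's inequality and the symmetry of $\theta$ give
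$\E[m_x(\theta)]\leq-(2N)^{-1/d}$. Since $P_x\subseteq\B$, the function
$m_x$ is $1$-Lipschitz, and so
$$\Pr[m_x(\theta)>-\gamma]\leq n^{-9/4}\leq n^{-2}.$$

Call a reference run {\em good} for $\theta$ if
$m_{x_t}(\theta)\leq-\gamma$ for all $t$, where the cell in round $t$ is
taken with respect to $X_t$. Each run is good for all but a $1/n$ fraction
of the $\theta$. We can therefore fix a $\theta$ for which the reference
run is good with probability at least $1-1/n$.

Let $c_t$ be the cost given by Observation \ref{obs:extend}(b) for $X_t$
and this $\theta$. (In the case of width, the adversary uses the support at
whatever history has occurred.) Give the real run and the reference run the
same random choices. If the reference run is good, then by induction on $t$
the two runs coincide. In that case $c_t(x_t)\geq0$ and
$c_t(\theta)=-\gamma$ for all $t$, so the regret is at least $\gamma n$. In
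any case the regret is nonnegative, because $\theta$ minimizes every $c_t$.
\end{proof}

For very large $n$, the algorithm will eventually play a point that is bad
for $\theta$. To get a bound for every horizon, we control all the cells at
once.

\begin{theorem}\label{thm:forever}
For every $n$, every algorithm of width $N$, or of seed length $\log_2N$,
can be forced to have expected regret at least
$$n\left(2(dN)^{-2/(d-1)}-1-\frac2d\right).$$
This remains true if the algorithm is shown $c_t$ on all of $X_t$ after
round $t$.
\end{theorem}

\begin{proof}
Let $\mu$ be uniform on $\Sp$, and choose $\alpha<\pi/2$ with
$\kappa(\alpha)=1/2dN$. Each set $P_x\cap\Sp$ has measure at least
$\kappa(\alpha)$. By isoperimetry, $-\theta$ is within angle $\pi-2\alpha$
of it except with probability $1-\kappa(\pi-\alpha)=\kappa(\alpha)$. When
that happens, $m_x(\theta)\leq\cos2\alpha$. There are at most $2N$ cells
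and $m_x\leq1$, so
$$
\E\Big[\max_xm_x(\theta)\Big]\leq\cos2\alpha+\frac2d
=1-2\sin^2\alpha+\frac2d.
$$
Under the substitution $\sin s=\sin\alpha\sin s'$ we have
$ds\leq\sin\alpha\,ds'$, and hence
$$
\int_0^\alpha\sin^{d-2}s\,ds\leq
\sin^{d-1}\alpha\int_0^{\pi/2}\sin^{d-2}s'\,ds'.
$$
This says that $\kappa(\alpha)\leq\frac12\sin^{d-1}\alpha$, so
$\sin^2\alpha\geq(dN)^{-2/(d-1)}$.

Let $c_t$ be given by Observation \ref{obs:extend}(a). It equals $w$ on all
of $X_t$, so the run does not depend on $\theta$, even if all these values
are shown. The regret is at least
$-\sum_t\max_{x\in X_t\cup\{0\}}m_x(\theta)$. Averaging over $\theta$ shows
that some $\theta$ achieves the bound.
\end{proof}

For $N=2^{\beta d}$, the coefficient of $n$ tends to $2^{1-2\beta}-1$ as
$d\to\infty$. It is positive whenever $N\leq2^{d/2}/4d$, since then
$2(dN)^{-2/(d-1)}\geq2^{3/(d-1)}>1+2/d$. The proof also applies to a
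deterministic algorithm that evaluates each cost at a batch of $N$ points
and pays only the smallest value. Thus the $d+1$ evaluations that suffice
for smooth costs \cite{ADX} become exponentially many without smoothness.

\section{Approximating the gradient on a grid}\label{sec:grid}

We now show that the rate $N^{-1/d}$ is attained by a grid. Fix an integer
$q\geq2$ and a radius $0<\delta<1$. Let
$$
a_j=\frac2q\sin^2\frac{\pi j}q\quad(0\leq j\leq q),\qquad
p_j=\frac{a_{j-1}+a_j}2,\quad
\psi_j=\frac{a_{j-1}-a_j}{p_j}\quad(1\leq j\leq q).
$$
Note that $a_0=a_q=0$, that $\sum p_j=\sum a_j=1$, and that
$|\psi_j|\leq2$. Let $z\in\{1,\ldots,q\}^d$ have independent coordinates
with distribution $p$, and put
$$
u(z)_k=\frac{2z_k-q-1}{q\sqrt d},\qquad
\psi(z)=(\psi_{z_1},\ldots,\psi_{z_d}),\qquad
h=\frac{2\delta}{q\sqrt d}.
$$
Then $|u(z)|<1$, and the points $\delta u(z)$ form a grid of spacing $h$.
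For a cost $f$ and $y\in(1-\delta)\B$, define the smoothed cost and the
estimate by
$$
\hat f(y)=\E[f(y+\delta u(z))],\qquad
G=\frac1hf(y+\delta u(z))\,\psi(z).
$$
A finite average of this kind need not be differentiable. Nevertheless,
$\E[G]$ is close to one of its subgradients.

\begin{lemma}\label{lem:grid}
We have $\E|G|^2\leq(\pi d/\delta)^2$ and $|\E[G]|\leq1+\pi/q$. For all
$x\in(1-\delta)\B$,
$$\hat f(y)-\hat f(x)\leq\E[G]\cdot(y-x)+\frac{2\pi}q.$$
\end{lemma}

\begin{proof}
Since $(\sqrt a+\sqrt{a'})^2\leq2(a+a')$,
\begin{align}
\sum_{j=1}^qp_j\psi_j^2
&\leq4\sum_{j=1}^q\bigl(\sqrt{a_j}-\sqrt{a_{j-1}}\bigr)^2\nonumber\\
&=\frac{32}q\sin^2\frac\pi{2q}\sum_{j=1}^q\cos^2\frac{\pi(2j-1)}{2q}
=16\sin^2\frac\pi{2q}\leq\frac{4\pi^2}{q^2}.\label{eq:fisher}
\end{align}
As $|f|\leq1$, this gives $\E|G|^2\leq4\pi^2d/(qh)^2=(\pi d/\delta)^2$.

Each $y+\delta u(z)$ is interior to $\B$, so $f$ has a subgradient $s(z)$
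there, with $|s(z)|\leq1$. Fix a coordinate $k$ and condition on the other
coordinates of $z$. Let $f_j$ and $s_j$ be the values of $f(y+\delta u(z))$
and $s(z)_k$ when $z_k=j$. By summation by parts and the definition of $p$,
the conditional means of $G_k$ and $s(z)_k$ are
$$
\sum_{j=1}^{q-1}a_j\frac{f_{j+1}-f_j}h
\qquad\mbox{and}\qquad
\sum_{j=1}^{q-1}a_j\frac{s_j+s_{j+1}}2.
$$
Convexity gives $s_j\leq(f_{j+1}-f_j)/h\leq s_{j+1}$. So the two means
differ by at most
$$
\frac12\sum_{j=1}^{q-1}a_j(s_{j+1}-s_j)=\frac12\sum_{j=1}^qp_j\psi_js_j.
$$
Removing the conditioning, and using Cauchy--Schwarz and (\ref{eq:fisher}),
$$
\bigl|\E[G_k]-\E[s(z)_k]\bigr|\leq\frac12\E[\psi_{z_k}s(z)_k]
\leq\frac\pi q\sqrt{\E[s(z)_k^2]}.
$$
Squaring and summing over $k$ gives $|\E[G]-\E[s(z)]|\leq\pi/q$, and with
it the bound on $|\E[G]|$. Finally, averaging the inequality
$$f(y+\delta u(z))-f(x+\delta u(z))\leq s(z)\cdot(y-x)$$
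over $z$, and using $|y-x|\leq2$, gives the last claim.
\end{proof}

The dimension drops out because the error in each coordinate is charged to
the same coordinate of a subgradient, and the whole subgradient has length
at most 1.

\section{Gradient descent with few coins}

\subsection{Algorithm and analysis}

Figure \ref{fig:alg} shows the algorithm obtained by putting the grid
estimate into BGD. Since $z_t$ can be recovered from $x_t$ and $y_t$, the
center $y_t$ is a function of the history, and the width is $q^d$.

\begin{figure}[h]
\hrule\medskip
$\mathrm{GridGD}(q,\delta,\nu)$
\begin{itemize}\itemsep 1pt
\item Start at $y_1=0$.
\item In round $t$:
\begin{itemize}\itemsep 1pt
\item draw $z_t\in\{1,\ldots,q\}^d$, with independent coordinates from $p$
\item play $x_t:=y_t+\delta u(z_t)$ and set $G_t:=c_t(x_t)\psi(z_t)/h$
\item move to $y_{t+1}:=\Proj_{(1-\delta)\B}(y_t-\nu G_t)$
\end{itemize}
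\end{itemize}
\hrule
\caption{Gradient descent with grid perturbations}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:width}
For every $N\geq1$ there is an algorithm of width $N$ whose expected regret
against any adaptive adversary is at most
$13\,nN^{-1/d}+8\sqrt d\,n^{3/4}$.
\end{theorem}

\begin{proof}
Let $q=\lfloor N^{1/d}\rfloor$ and $\delta=\sqrt{\pi d}\,n^{-1/4}$. If
$q=1$ or $\delta\geq1$, the bound exceeds $2n$. Otherwise run GridGD with
$\nu=1/(\Gamma\sqrt n)$, where $\Gamma=\pi d/\delta$.

Let $g_t$ be the mean of $G_t$ given the history and $c_t$. For every
$x\in(1-\delta)\B$, Eq.~(\ref{eq:zink}) gives
$$
\sum_tg_t\cdot(y_t-x)\leq\frac1{2\nu}+\frac\nu2\sum_t|G_t|^2
+\sum_t(g_t-G_t)\cdot y_t+\Big|\sum_t(g_t-G_t)\Big|.
$$
The right side does not involve $x$. The vectors $g_t-G_t$ are martingale
differences with second moment at most $\Gamma^2$, so its expectation is at
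most $2\Gamma\sqrt n$.

Let $x_\star$ minimize $\sum c_t$ and take $x=(1-\delta)x_\star$. Then
$\hat c_t(x)\leq c_t(x_\star)+2\delta$, while
$\E[c_t(x_t)]=\E[\hat c_t(y_t)]$. By Lemma \ref{lem:grid}, the expected
regret is at most
$$
\frac{2\pi d\sqrt n}\delta+2\delta n+\frac{2\pi n}q
=4\sqrt{\pi d}\,n^{3/4}+\frac{2\pi n}q.
$$
The theorem follows from $q\geq N^{1/d}/2$.
\end{proof}

\subsection{Reusing one perturbation}

GridGD spends about $d\log_2q$ bits in every round. We now spend about that
many in the whole game. The first step is to stretch one grid point into a
sequence.

\begin{lemma}\label{lem:sampler}
From $d\log_2q+O(\log(dqT))$ random bits one can generate
$z_1,\ldots,z_T\in\{1,\ldots,q\}^d$ such that, for any fixed functions
$F_1,\ldots,F_T$ with values in $[-1,1]$,
$$
\E\bigg|\frac1T\sum_{i=1}^T\bigl(F_i(z_i)-\E[F_i(z)]\bigr)\bigg|
\leq\frac2{\sqrt T}.
$$
\end{lemma}

\begin{proof}
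Let $m=\lceil d\log_2q+\log_2T\rceil$. Read $\omega\in\{0,1\}^m$ as a
binary fraction, and let $\zeta(\omega)$ be its image under the inverse
distribution function of $z$, in lexicographic order. (This can be computed
one coordinate at a time.) For uniform $\omega$, every probability is
correct to within $2^{-m}$. So the mean of each $F_i$ changes by at most
$q^d2^{-m}\leq1/T$.

By \cite{AGHP}, there is an explicit list of $2^\ell$ strings in
$\{0,1\}^m$, with $\ell=O(\log(mT))$, over which every nontrivial character
$\chi$ has an average $\lambda_\chi$ with $|\lambda_\chi|\leq T^{-1/2}$.
Let $v_1,\ldots,v_T$ be pairwise independent uniform entries of this list.
These take $O(\ell+\log T)$ bits, using a random affine function over a
finite field. Draw one uniform $\omega$ and let
$z_i=\zeta(\omega\oplus v_i)$.

Each $\omega\oplus v_i$ is uniform. Let $\phi_i(\chi)$ be the Fourier
coefficients of $F_i\circ\zeta$. For $i\neq j$, the covariance of
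$F_i(z_i)$ and $F_j(z_j)$ is
$\sum_{\chi\neq1}\phi_i(\chi)\phi_j(\chi)\lambda_\chi^2$, which is at most
$1/T$ by Cauchy--Schwarz and Parseval. The average therefore has variance
at most $2/T$ and mean square error at most $3/T$.
\end{proof}

We will use the same sequence in many blocks of rounds. Lemma
\ref{lem:sampler} requires the functions to be fixed, so the center used in
a block must not depend on the sequence. Following \cite{SZ}, we achieve
this by rounding.

\begin{observation}\label{obs:round}
Let $\sigma$ be uniform in $\{0,\ldots,Q-1\}$, and round real numbers down
to $\rho(\Z+\sigma/Q)$. Two fixed numbers $a,a'$ are rounded differently
with probability at most $|a-a'|/\rho+1/Q$.
\end{observation}

\begin{proof}
At most $Q|a-a'|/\rho+1$ points of $(\rho/Q)\Z$ lie between $a$ and $a'$.
Each of them belongs to $\rho(\Z+\sigma/Q)$ with probability $1/Q$.
\end{proof}

\begin{theorem}\label{thm:seed}
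Let $q\geq2$ be an integer and let $n\geq d^4q^{14}$. There is an algorithm
of seed length $d\log_2q+O(q^2\log n)$ whose expected regret is at most
$22n/q$. It uses $\mathrm{poly}(d,q,\log n)$ arithmetic operations per
round.
\end{theorem}

\begin{proof}
Set $\delta=1/q$, $\rho=1/(q\sqrt d)$ and
$T=\lfloor n/q^2\rfloor\geq d^4q^{12}$, and let $Q$ be the least power of
two with $Q\geq dq^3$. Use $q^2$ blocks of $T$ rounds, and play $0$ in the
rounds left over. The seed consists of one sequence $z_1,\ldots,z_T$ from
Lemma \ref{lem:sampler}, and an independent shift
$\sigma_j\in\{0,\ldots,Q-1\}$ for each block $j$. It has the stated length.

Let $c_{j,i}$ be the $i$th cost of block $j$, and let $R_j$ round each
coordinate of a vector down to $\rho(\Z+\sigma_j/Q)$. Define
$$
\bar G_j(y)=\frac1{Th}\sum_{i=1}^Tc_{j,i}(y+\delta u(z_i))\,\psi(z_i).
$$
The algorithm starts at $y_1=0$. In block $j$ it plays the points
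$y_j+\delta u(z_i)$ in order, and then sets
$$
y_{j+1}=\Proj_{(1-\delta)\B}\Bigl(y_j-\frac1{4q}R_j(\bar G_j(y_j))\Bigr).
$$

Let $f_j=\frac1T\sum_ic_{j,i}$, which is itself a cost, and let $g_j(y)$ be
the vector $\E[G]$ of Lemma \ref{lem:grid} for $f_j$ at $y$. Define {\em
ideal} centers $y_j^*$ by the same recursion, with $g_j$ in place of
$\bar G_j$. Then $y_j^*$ depends only on $\sigma_1,\ldots,\sigma_{j-1}$.

We first show that the real centers are usually the ideal ones. Condition
on $y_j^*$. Each coordinate of a one-point estimate is bounded by
$2/h=q^2\sqrt d$. By Lemma \ref{lem:sampler}, each coordinate of
$\bar G_j(y_j^*)-g_j(y_j^*)$ has mean absolute value at most
$2q^2\sqrt{d/T}$. Since $\sigma_j$ is independent of both vectors,
Observation \ref{obs:round} gives
$$
\Pr\bigl[R_j(\bar G_j(y_j^*))\neq R_j(g_j(y_j^*))\bigr]
\leq\frac{2d^2q^3}{\sqrt T}+\frac dQ\leq\frac3{q^3}.
$$
If none of these $q^2$ events occurs, then $y_j=y_j^*$ for all $j$ by
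induction. So replacing the real centers by the ideal ones changes the
expected total cost by at most $2n\cdot3/q$. Another application of Lemma
\ref{lem:sampler}, to the costs themselves, shows that the expected cost
incurred in the blocks is at most
\begin{equation}\label{eq:ideal}
T\sum_j\E[\hat f_j(y_j^*)]+\frac{2n}{\sqrt T}+\frac{6n}q.
\end{equation}

Now consider the ideal centers. Rounding moves $g_j(y_j^*)$ by at most
$1/q$, to a vector of length at most 4. By Eq.~(\ref{eq:zink}) and Lemma
\ref{lem:grid}, for every $x\in(1-\delta)\B$,
$$
\sum_j\bigl(\hat f_j(y_j^*)-\hat f_j(x)\bigr)
\leq4q+q^2\Bigl(\frac2q+\frac{2\pi}q\Bigr)\leq13q.
$$
Take $x=(1-\delta)x_\star$, where $x_\star$ is the best fixed point, so
that $\hat f_j(x)\leq f_j(x_\star)+2/q$. The first term of (\ref{eq:ideal})
then exceeds $T\sum_jf_j(x_\star)$ by at most $15qT\leq15n/q$. The leftover
rounds add at most $2q^2$ to the regret, and $2n/\sqrt T+2q^2\leq n/q$.
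\end{proof}

Putting the upper and lower bounds together gives the main result.

\begin{corollary}\label{cor:main}
Let $b\geq0$ be an integer, and suppose that $\eps=2^{-b/d}$ satisfies
$\eps\geq6\sqrt{\ln n/d}$.
\begin{enumerate}
\item[(a)] If $n\geq d^{11}$, the minimax expected regret for seed length
$b$ is $\Theta(\eps n)$.
\item[(b)] If $n\geq d^2/\eps^4$, the minimax expected regret for width
$2^b$ is $\Theta(\eps n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases, Theorem \ref{thm:lower} gives a lower bound of
$(n-1)(2^{-1/4}-\frac12)\eps\geq\eps n/6$. For (b), Theorem \ref{thm:width}
gives an upper bound of $21\eps n$.

For (a), every $q$ with $2\leq q\leq1/\eps$ has $q^2\ln n\leq d$ and
$d^4q^{14}\leq d^{11}$. So Theorem \ref{thm:seed} applies, with seed length
at most $d\log_2q+C_0d$ for an absolute constant $C_0\geq0$. Take
$q=\lfloor2^{-C_0}/\eps\rfloor$. If this is less than 2, then $\eps$ is
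bounded below by a constant and any algorithm will do.
\end{proof}

Theorem \ref{thm:seed} needs long blocks to keep the runs of different
seeds together. If we are willing to double the seed, and to give up
explicitness, we can converge as fast as BGD.

\begin{theorem}\label{thm:short}
Let $q\geq2$ be an integer and let $n\geq d^2q^4$. There is an algorithm of
seed length $2d\log_2q+O(d+\log n)$ whose expected regret is $O(n/q)$.
\end{theorem}

\begin{proof}
Run GridGD with $\delta=1/q$ and $\nu=1/(\pi dq\sqrt n)$, making three
changes. Project onto $(1-2\delta)\B$. Play $y_t'+\delta u(z_t)$, where
$y_t'$ is a nearest point of $h\Z^d$ to $y_t$. Round each observed cost
toward zero to a multiple of $1/n$.

We have $|y_t'-y_t|\leq h\sqrt d/2=1/q^2$, so Lemma \ref{lem:grid} applies
at $y_t'$. Rounding the cost preserves the second moment bound, and changes
the estimate by at most $2\sqrt d/(hn)\leq1/q$. So if $g_t$ is the
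conditional mean of the estimate actually used, then for
$x\in(1-2\delta)\B$,
$$\hat c_t(y_t')-\hat c_t(x)\leq g_t\cdot(y_t-x)+O(1/q).$$
By Eq.~(\ref{eq:zink}), the expected regret is at most
$\pi dq\sqrt n+O(n/q)=O(n/q)$.

All points played lie in one translate of $h\Z^d$. Cubes of side $h$ around
those of its points that lie in $\B$ are contained in $2\B$, and
$\vol\B\leq(2\pi e/d)^{d/2}$. So there are at most $K=(5q^2)^d$ such
points. A run is determined by the tape $(z_1,\ldots,z_n)$ and the table of
rounded costs at these points, and there are at most $(2n+1)^{nK}$ tables.

Draw $N$ independent tapes. For a fixed table, the total rounded cost of a
run lies in $[-n,n]$. By Hoeffding's inequality, its average over the $N$
tapes exceeds its expectation by $n/q$ with probability at most
$e^{-N/2q^2}$. If $N$ is the least power of two above $2q^2nK\ln(2n+1)$,
then some choice of tapes avoids this for every table. Fix that choice, and
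let the seed select a tape. True and rounded totals differ by at most 1, so
the expected regret grows by at most $n/q+2$.
\end{proof}

\begin{corollary}\label{cor:bgd}
Fix a sufficiently large constant $A$, and let $b$ be the least seed length
that permits expected regret at most $A\sqrt d\,n^{3/4}$. For
$16d^2\leq n\leq d^4/\ln^2d$,
$$
\frac d4\log_2\frac n{d^2}-O(d)\ \leq\ b\ \leq\
\frac d2\log_2\frac n{d^2}+O(d).
$$
For larger $n$ bounded by a fixed power of $d$, we have
$b=\Theta(d\log d)$ as $d\to\infty$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem \ref{thm:short} with
$q=\lfloor(n/d^2)^{1/4}\rfloor$. For the lower bounds, Theorem
\ref{thm:lower} gives
$2^{-(b+1)/d}\leq2A(d^2/n)^{1/4}+3\sqrt{\ln n/d}$. The right side is
$O((d^2/n)^{1/4})$ in the first range. In the second it is
$O(\sqrt{\ln d/d})$, with a constant depending on the power.
\end{proof}

\subsection{Very long horizons}

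The bound for GridGD contains a linear term for every fixed width. We now
fix $d$, let $n$ grow, and remove that term using only $2^d$ points. They
are arranged like the corners of a cube, but with edges of very different
lengths, in directions adapted to the current candidates for the optimum.

\begin{lemma}\label{lem:cube}
Let $v_1,\ldots,v_m$ lie in a $k$-dimensional subspace $V$ of $\reals^d$,
let $\mu_i\geq0$ satisfy $\sum\mu_iv_i=0$, and let $\eta>0$. There are a
nonempty set $X$ of at most $2^k$ points, points $x_i\in X$, and
coefficients $a_{i,x}\geq0$ for $x\in X$, such that
\begin{enumerate}
\item[(i)] $\bigl|\sum_xa_{i,x}(x_i-x)-v_i\bigr|\leq\eta$ for each $i$, and
\item[(ii)] $\bigl|\sum_i\mu_iD_if\bigr|\leq\eta$ for each $1$-Lipschitz
$f\colon\reals^d\to\reals$, where
$$D_if=\sum_xa_{i,x}\bigl(f(x_i)-f(x)\bigr).$$
\end{enumerate}
The set $X$ can be placed inside any given open ball.
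\end{lemma}

\begin{proof}
Both properties survive translating $X$, and scaling $X$ while scaling the
coefficients inversely. This gives the last statement. For the rest we use
induction on $k$. If $k=0$ or there are no vectors, one point suffices.

Otherwise, let $\phi$ be a nonzero linear functional on $V$. Let $I_+$ be
the set of $i$ with $\phi(v_i)>0$, and $I_-$ its complement. Put
$$e=\frac{\sum_{I_+}\mu_iv_i}{\sum_{I_+}\mu_i\phi(v_i)},$$
or let $e\in V$ be any vector with $\phi(e)=1$ if all the weights in $I_+$
vanish. The vectors $v_i'=v_i-\phi(v_i)e$ lie in the kernel of $\phi$.
Their weighted sum is zero over $I_+$ and zero over all $i$, and hence also
zero over $I_-$.

Apply the lemma to these two families, with error $\eta/3$. Place the
resulting sets $X_+$ and $X_-$ within distance $r<|e|/2$ of $e$ and $0$
respectively, and let $X=X_+\cup X_-$. Each index $i$ keeps the point $x_i$
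and the coefficients from its own half. It also gets one new coefficient,
$|\phi(v_i)|$, on an arbitrary point of the other half.

Whichever half $i$ belongs to, the new term adds $\phi(v_i)e$ to the sum in
(i), and adds $\phi(v_i)(f(e)-f(0))$ to $D_if$, in each case up to an error
of $2r|\phi(v_i)|$. Since $\sum\mu_i\phi(v_i)=0$, both properties hold when
$r$ is small enough.
\end{proof}

\begin{theorem}\label{thm:cube}
For each fixed $d$, there are algorithms of width $2^d$ whose expected
regret against adaptive adversaries is $o(n)$.
\end{theorem}

\begin{proof}
Fix $\eta>0$, and let $\Theta$ be a finite set in the interior of $\B$ that
comes within $\eta$ of every point of $\B$. Given a distribution $\mu$ on
$\Theta$ with mean $y$, apply Lemma \ref{lem:cube} to the vectors
$\theta-y$, $\theta\in\Theta$. Place $X$ in the interior of $\B$, within
$\eta$ of $y$.

Let $c$ be a cost and $s$ a subgradient of $c$ at $x_\theta$. Then
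$s\cdot(x_\theta-x)\geq c(x_\theta)-c(x)$ for all $x\in X$. The
coefficients are nonnegative, so (i) gives
$s\cdot(\theta-y)\geq D_\theta c-\eta$. Hence
$c(\theta)\geq c(x_\theta)+D_\theta c-2\eta$, and
$$c(x)-c(\theta)\leq-D_\theta c+4\eta\qquad\mbox{for all }x\in X.$$
By (ii), applied to $c\circ\Proj_\B$, we have
$\sum_\theta\mu(\theta)D_\theta c\geq-\eta$. The numbers $D_\theta c$ are
bounded uniformly over all costs. So for every distribution $\mu'$ in some
neighborhood of $\mu$,
\begin{equation}\label{eq:cube}
c(x)-c(\theta)\leq
\sum_{\theta'}\mu'(\theta')D_{\theta'}c-D_\theta c+6\eta
\end{equation}
for all costs $c$, all $x\in X$ and all $\theta\in\Theta$. By compactness,
finitely many of these neighborhoods cover all distributions on $\Theta$.
Fix such a cover.

The algorithm runs exponential weights on $\Theta$. In round $t$ it finds a
neighborhood containing its current distribution $\mu_t$, and plays a
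uniformly random point $x_t$ of the corresponding set $X$. Each
$D_\theta c_t$ is a known linear combination of the values of $c_t$ on $X$.
Multiplying the observed term by $|X|$ gives an unbiased estimate of it,
which is used as the loss of $\theta$. As the cover is finite, these losses
are bounded in absolute value by some $M=M(d,\eta)$.

Exponential weights has regret $O(M\sqrt{n\ln|\Theta|})$ on every sequence
of such losses \cite{CL}. By Azuma's inequality and a union bound over
$\Theta$, the same order of bound holds in expectation when the estimates
are replaced by their conditional means. Summing (\ref{eq:cube}), and
passing from $\Theta$ to $\B$, bounds the expected regret by
$7\eta n+O(M\sqrt{n\ln|\Theta|})$. Now let $\eta$ tend to zero sufficiently
slowly with $n$.
\end{proof}

Together with Theorem \ref{thm:forever}, this gives:

\begin{corollary}\label{cor:threshold}
In dimension $d$, the least width that permits sublinear regret is greater
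than $2^{d/2}/4d$ and at most $2^d$.
\end{corollary}

\subsection{Conclusions}

Lipschitz convex costs have no small analogue of a barycentric spanner.
Over a wide range of horizons, regret $\eps n$ requires as many random bits
as it takes to name one point of the ball to accuracy $\eps$. That many
bits are also enough for the entire game. The sphere in BGD can be replaced
by a grid, and up to a constant factor in the regret no set of the same
size does better in this range.

Three gaps remain. We do not know the correct exponent in Corollary
\ref{cor:threshold}. We do not know whether the factor of two in Corollary
\ref{cor:bgd} is real; it may be, since at the fastest rate of convergence
the runs of different seeds drift apart. Finally, our lower bound on the
seed length stops improving once $\eps$ falls below $\sqrt{\ln n/d}$.
Theorem \ref{thm:cube} shows that a restriction of this kind is needed for
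width, and it would be interesting to know whether $O(d+\log(1/\eps))$ bits
in total suffice when the horizon is long enough.

\end{document}
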